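\documentclass[aps,11pt,a4paper,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cone}{\overline{\Sigma}^*}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Doubly exponentially many optimal constrained inequalities\\ for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cadney, Linden and Winter proved a sequence of mutually independent entropy inequalities for quantum states with $I(A:C|B)=I(B:C|A)=0$. We ask whether these could follow from stronger inequalities that have not yet been found, and show that they cannot. For every $n\geq2$, their inequality on $n+3$ parties and its purified form on $n+2$ parties each define a facet of the closed cone generated by the finite-dimensional states that satisfy both constraints exactly. This comes from a general construction of constrained inequalities, with a necessary and sufficient condition for the result to be a facet. It gives at least $2^{2^{\lfloor n/2\rfloor-1}}$ facets beyond the basic inequalities for $n\geq4$. We also show that on four parties the convex cone generated by such states, before closure, is not polyhedral, although its classical counterpart is.
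\end{abstract}

\maketitle

\section{Introduction}

The von Neumann entropies $S(\rho)=-\mathrm{Tr}\,\rho\log\rho$ of the marginals of a multiparty state are tied together by linear inequalities, and most converse theorems of quantum information theory rest on them. The \emph{basic} inequalities are strong subadditivity \cite{LR73} and weak monotonicity,
\begin{align}
I(A:B|C):=S(AC)+S(BC)-S(C)-S(ABC)&\geq0,\tag{SSA}\\
S(AB)+S(AC)-S(B)-S(C)&\geq0.\tag{WMO}
\end{align}
The $2^n-1$ entropies of an $n$-party state make up its entropy vector. The closure $\cone_n$ of the set of these vectors is a convex cone \cite{Pip03}.

For the Shannon entropy, Zhang and Yeung \cite{ZY98} found an inequality beyond the basic ones. Infinite families followed, among them those of Makarychev \emph{et al.} \cite{MMRV02}, Mat\'u\v{s} \cite{Mat07}, and Csirmaz and Csirmaz \cite{CC25}. Such inequalities cannot be taken for granted in the quantum case: Fanizza \cite{Fan26} and Sun \cite{Sun26} have shown that the Zhang--Yeung inequality fails when it is conditioned on a quantum system.

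Some of them do survive under constraints. Call a state \emph{doubly Markov} if
\begin{equation}\label{constraints}
I(A:C|B)=I(B:C|A)=0.
\end{equation}
Building on work of Linden and Winter \cite{LW05}, Cadney, Linden and Winter \cite{CLW12} proved that every doubly Markov state on $A,B,C,X_1,\ldots,X_n$ satisfies
\begin{equation}\tag{$C_n$}
S(X_1\ldots X_n)+(n-1)I(AB:C)\leq\sum_{i=1}^n\big[S(X_i)+I(A:B|X_i)\big].
\end{equation}
They also showed that, for $n\geq2$, $C_n$ does not follow from the basic inequalities and the other $C_p$.

This is independence from a given list, and it leaves open whether $C_n$ is a weak form of some better inequality. There are grounds to suspect that it is. Under \eqref{constraints} we have $I(A:B)=I(AB:C)+I(A:B|C)$, and $C_n$ holds with $I(A:B)$ in place of $I(AB:C)$ for ranks of subspaces \cite[Eq.~(32)]{DFZ09}, hence for qubit stabiliser states \cite{GW13,LMRW13}. Moreover, the inequalities of \cite{CLW12} on four parties fail to imply the older inequality of \cite{LW05}.

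Here we show that $C_n$ cannot be improved for any $n\geq2$. It defines a facet of the closed cone generated by doubly Markov states, so it is independent of \emph{all} other linear inequalities that hold for them. We deduce this from a theorem which turns balanced inequalities on $X_1,\ldots,X_n$ into constrained ones, and which says exactly when the outcome is a facet. The number of facets obtained grows doubly exponentially with $n$. Each of them remains a facet on pure states, which gives optimal inequalities on as few as four parties.

The validity proof uses the classical register of \cite{LW05,CLW12} in the way that common information is used for ranks by Dougherty, Freiling and Zeger \cite{DFZ09}. Our contribution is the converse, which needs enough actual states that attain equality. The closest earlier results we know concern ranks of subspaces: the irredundant list for five subspaces \cite{DFZ09}, and the existence of essentially new inequalities for every larger number \cite{DFZ09,Kin11}.

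Section \ref{notation} fixes the notion of optimality, and section \ref{result} proves the criterion. Section \ref{families} applies it to two families. Section \ref{variants} treats pure states, the remaining inequalities of \cite{CLW12}, and the four-party cone. Section \ref{discussion} lists what is left open.

\section{Valid Inequalities and Facets}\label{notation}

All systems are finite-dimensional, logarithms are to base two, and probability distributions are regarded as diagonal states. The parties are $N=\{A,B,C,X_1,\ldots,X_n\}$. For $J\subseteq[n]=\{1,\ldots,n\}$ we write $X_J=\{X_i:i\in J\}$, and $X=X_{[n]}$. A party that is not mentioned in the description of a state is trivial.

A \emph{form} is a real linear combination of the entropies $S(M)$, $\emptyset\neq M\subseteq N$. It is \emph{balanced} if, for each party, the coefficients of the sets containing that party sum to zero. Equivalently, it vanishes on product states.

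Let $\D_n$ be the closed convex cone generated by the entropy vectors of doubly Markov states on $N$. A form is \emph{valid} if it is non-negative on $\D_n$, and we write $G\equiv G'$ if two forms agree on $\D_n$. A valid form $F\not\equiv0$ is a \emph{facet} if the face $\{h\in\D_n:F(h)=0\}$ has codimension one in $\D_n$. This means that every form $G$ vanishing on that face satisfies $G\equiv tF$ for some real $t$. In particular, if $F\equiv F_1+\cdots+F_k$ with all $F_j$ valid, then each $F_j$ is a multiple of $F$ on $\D_n$. So any derivation of a facet as a positive combination of valid inequalities must use the facet itself.

We shall use a standard basis of entropy space (cf.~\cite{Stu05}). If $T\subseteq N$ is a singleton, let $\pi_T$ give a uniform bit to that party. If $|T|\geq2$, let $\pi_T$ give the parties in $T$ uniform bits conditioned to have even sum. In the second case
\begin{equation}\label{parity}
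S(M)=|M\cap T|-1_{T\subseteq M}.
\end{equation}
The functions $M\mapsto1_{T\subseteq M}$ form a basis, and hence so do the entropy vectors of the $\pi_T$.

Unless $T$ is $AC$, $BC$ or $ABC$, the distribution $\pi_T$ has $I(AB:C)=0$ and is therefore doubly Markov. A bit shared by $A$, $B$ and $C$ is doubly Markov with $I(AB:C)=1$. Thus $\D_n$ spans the whole subspace defined by \eqref{constraints}, and $G\equiv G'$ exactly when $G-G'$ is a linear combination of the two constraints.

\section{Main Result}\label{result}

Let $L=\sum_{J\neq\emptyset}\ell_JS(X_J)$ be a form in $X_1,\ldots,X_n$. Put
\[
\cP=\{J:\ell_J>0\},\qquad\cQ=\{J:\ell_J<0\},\qquad\gamma=\sum_J\ell_J .
\]
Let $\cU$ consist of the subsets of $[n]$ that contain a member of $\cQ$, and let $\Phi_L=\{g\in\cone_n:L(g)=0\}$.

\begin{thm}\label{main}
Suppose that $L$ is balanced and non-negative on all quantum states, and that $\gamma>0$. Then every doubly Markov state satisfies
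\begin{equation}\label{lift}
F_L:=L+\sum_{J\in\cP}\ell_J\,I(A:B|X_J)-\gamma\,I(AB:C)\geq0.
\end{equation}
The form $F_L$ is a facet of $\D_n$ if and only if
\begin{enumerate}
\item[(a)] $\cP\cap\cU=\emptyset$, and
\item[(b)] every form $\sum_{J\in\cP\cup\cU}\alpha_JS(X_J)$ that vanishes on $\Phi_L$ is a multiple of $L$.
\end{enumerate}
\end{thm}

Although (b) refers to the unknown cone $\cone_n$, it can be verified by exhibiting finitely many states.

The proof starts from the structure of doubly Markov states. This was derived in \cite{LW05} from the equality conditions for SSA \cite{HJPW04}; see also \cite[Sec.~III]{CLW12} and \cite{HZ26}.

\begin{prop}[\cite{LW05}]\label{structure}
If $\rho_{ABC}$ satisfies \eqref{constraints}, there are orthogonal decompositions $\mathcal H_A=\bigoplus_r\mathcal H_A^{(r)}$ and $\mathcal H_B=\bigoplus_r\mathcal H_B^{(r)}$ such that
\[
\rho_{ABC}=\sum_rp_r\,\sigma^{(r)}_{AB}\otimes\sigma^{(r)}_C ,
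\]
where $(p_r)$ is a probability distribution and each state $\sigma_{AB}^{(r)}$ is supported on $\mathcal H_A^{(r)}\otimes\mathcal H_B^{(r)}$.
\end{prop}

Measure $r$ at $A$ and at $B$. The outcomes agree with certainty, and we call their common value $R$. The state of $CX$ is unchanged, and
\begin{equation}\label{register}
I(R:C)=I(AB:C)_\rho,\qquad S(R|X_J)\leq I(A:B|X_J)_\rho .
\end{equation}
The equality holds because the $\sigma_{AB}^{(r)}$ are orthogonal. The inequality is data processing, since $S(R|X_J)$ is the mutual information of the two outcomes given $X_J$.

The second ingredient shows that the $2^n$ quantities $I(A:B|X_J)$ can be raised one at a time. It adds one-time pads to the AND/OR distribution, which is a familiar counterexample to Ingleton's inequality \cite{MS95,DFZ11}.

\begin{lem}\label{gadget}
For all $n\geq0$ and $K\subseteq[n]$ there is a distribution of $A,B,X_1,\ldots,X_n$ in which the $X_i$ are independent, and $I(A:B|X_J)>0$ if and only if $J=K$. It can be chosen with rational probabilities, and with each of $X$ and $(A,B)$ uniform on its support.
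\end{lem}

\begin{proof}
For $i\notin K$ let $X_i$ be a uniform bit, and let $a$ be the minimum and $b$ the maximum of these bits. If $K=[n]$, let $a=b$ be a fresh uniform bit instead. For $i\in K$ let $X_i=(s_i,t_i)$ be two uniform bits. All these random choices are independent. Put
\[
A=a+\sum_{i\in K}s_i,\qquad B=b+\sum_{i\in K}t_i\pmod2 .
\]
If $J\not\supseteq K$, then $A$ and $B$ are independent uniform bits given $X_J$. If $J\supsetneq K$, choose $i\in J\setminus K$. The value $X_i=0$ fixes $a$ and the value $X_i=1$ fixes $b$, so one of $A,B$ is constant given $X_J$. Finally $I(A:B|X_K)=I(a:b)>0$, because the events $a=1$ and $b=0$ are both possible and exclude each other.

The pair $(A,B)$ is uniform on its support unless $K=\emptyset$ and $n\geq2$. In that case its values $00,01,11$ have probabilities in the ratio $1:s:1$, with $s=2^n-2$. Append a fresh uniform label from $[s]$ to $A$ when $A=0$, and another to $B$ when $B=1$. The three values split into $s$, $s^2$ and $s$ values, all equally likely, and no $I(A:B|X_J)$ changes.
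\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first write $F_L$ as a sum of non-negative terms. We then read off the necessity of (a) and (b), and finally prove their sufficiency.

\emph{Validity.} For a doubly Markov state with entropy vector $h$, put $\phi(J)=S(R|X_J)$ and $g(J)=S(X_J|R)$. Since $R$ is classical, $g$ is an average of entropy vectors. Using also SSA and \eqref{register}, we find that $\phi$ is non-increasing in $J$ and
\begin{equation}\label{phi}
\begin{gathered}
0\leq\phi(J)\leq I(A:B|X_J),\qquad\phi(\emptyset)\geq I(AB:C),\\
g(J)=S(X_J)+\phi(J)-\phi(\emptyset),\qquad g\in\cone_n .
\end{gathered}
\end{equation}
These conditions are preserved by positive combinations and by limits, and they bound $\phi$ in terms of $h$. By compactness, every $h\in\D_n$ admits such $\phi$ and $g$. Now
\begin{equation}\label{slack}
F_L=L(g)+\sum_{J\in\cP}\ell_J\big[I(A:B|X_J)-\phi(J)\big]+\sum_{J\in\cQ}|\ell_J|\phi(J)+\gamma\big[\phi(\emptyset)-I(AB:C)\big],
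\end{equation}
which proves \eqref{lift}. Lemma \ref{gadget} with $K\in\cP$ shows that $F_L\not\equiv0$.

\emph{Necessity.} Suppose that $F_L$ is a facet. On its face every term of \eqref{slack} vanishes. Hence $g\in\Phi_L$ and $\phi(\emptyset)=I(AB:C)$, while $\phi(J)=I(A:B|X_J)$ for $J\in\cP$ and $\phi(J)=0$ for $J\in\cU$.

If $J\in\cP\cap\cU$, then $I(A:B|X_J)$ vanishes on the face, so $I(A:B|X_J)\equiv tF_L$. The constraints do not involve $S(C)$, and comparing its coefficients gives $t=0$. This contradicts Lemma \ref{gadget}, and (a) follows.

If $\alpha$ is a form as in (b), then $\alpha(g)=0$ on the face. By \eqref{phi} this says that
\[
\sum_J\alpha_JS(X_J)+\sum_{J\in\cP}\alpha_JI(A:B|X_J)-\Big(\sum_J\alpha_J\Big)I(AB:C)
\]
vanishes there, so it agrees with some $tF_L$ on $\D_n$. Taking $A,B,C$ trivial gives $\alpha=tL$.

\emph{Sufficiency.} Assume (a) and (b). We describe four kinds of \emph{test points} on the face, and show that a form $G$ vanishing on all of them satisfies $G\equiv tF_L$.

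(1) Call $T\subseteq N$ exceptional if it is $X_J$ with $|J|\geq2$, or $ABX_J$ with $J\subseteq[n]$, or one of $AC$, $BC$, $ABC$. The first test points are the $\pi_T$ with $T$ not exceptional. By \eqref{parity} they have independent $X_i$, all $I(A:B|X_J)=0$, and $I(AB:C)=0$. So they lie on the face.

The forms vanishing on these points make up a space whose dimension is the number of exceptional sets, $(2^n-n-1)+2^n+3$. This space contains the $(2^n-n-1)$-dimensional space of balanced forms in $X$, the $2^n$ forms $I(A:B|X_J)$, the form $I(AB:C)$ and the two constraints. There is no linear relation among these, as one sees from the coefficients of $S(C)$, $S(AC)$, $S(BC)$ and then of the $S(ABX_J)$. They therefore span the space, and
\begin{equation}\label{shape}
G\equiv\sum_J\alpha_JS(X_J)+\sum_J\beta_JI(A:B|X_J)-\delta\,I(AB:C),
\end{equation}
where the first sum is balanced and $\alpha_\emptyset=0$.

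(2) For $K\notin\cP$, take the distribution of Lemma \ref{gadget}, with $C$ trivial. It lies on the face, and $G$ takes the value $\beta_KI(A:B|X_K)$ on it. Hence $\beta_K=0$ for $K\notin\cP$. In particular $\beta_\emptyset=0$.

(3) For $K\notin\cU$, give copies of one uniform bit to $A$, $B$, $C$ and the $X_i$ with $i\notin K$. This distribution is doubly Markov, with
\[
S(X_J)=1-1_{J\subseteq K},\qquad I(A:B|X_J)=1_{J\subseteq K},\qquad I(AB:C)=1 .
\]
It lies on the face because no member of $\cQ$ is contained in $K$. We obtain
\[
\sum_J\alpha_J-\delta+\sum_{J\subseteq K}(\beta_J-\alpha_J)=0 .
\]
The case $K=\emptyset$ gives $\delta=\sum_J\alpha_J$. The complement of $\cU$ is closed under taking subsets, so induction on $|K|$ gives $\alpha_K=\beta_K$ for all $K\notin\cU$. By (2), $\alpha$ is supported on $\cP\cup\cU$. By (a), $\beta_J=\alpha_J$ for all $J\in\cP$.

(4) The last test points are the elements of $\Phi_L$, with $A,B,C$ trivial. They show that $\sum_J\alpha_JS(X_J)$ vanishes on $\Phi_L$. By (b), $\alpha_J=t\ell_J$ for some $t$, and therefore $G\equiv tF_L$.
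\end{proof}

The same ingredients show that passing to the register $R$ loses nothing for any inequality of the shape \eqref{shape}.

\begin{prop}\label{complete}
A balanced form as on the right of \eqref{shape}, with $\delta\geq0$, is valid if and only if all $\beta_J\geq0$ and
\[
\sum_J\alpha_JS(X_J)+\sum_J\beta_JS(R|X_J)\geq\delta\,S(R)
\]
for every state of $RX$ in which $R$ is classical.
\end{prop}

\begin{proof}
The conditions suffice by \eqref{register}. Conversely, Lemma \ref{gadget} forces $\beta_K\geq0$, and giving copies of $R$ to $A$, $B$ and $C$ yields the displayed inequality.
\end{proof}

\section{Two Families of Facets}\label{families}

Let $n\geq2$. A \emph{fractional partition} assigns weights $\lambda_J\geq0$ to the non-empty proper subsets of $[n]$, with $\sum_{J\ni i}\lambda_J=1$ for every $i$. Fractional partitions form a polytope. Its vertices are those $\lambda$ for which the sets of positive weight have linearly independent indicator vectors; these are the minimal balanced collections of game theory \cite{Sha67}.

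\begin{thm}\label{fractional}
For every fractional partition $\lambda$, doubly Markov states satisfy
\begin{equation}\label{frac}
S(X)+\Big(\sum_J\lambda_J-1\Big)I(AB:C)\leq\sum_J\lambda_J\big[S(X_J)+I(A:B|X_J)\big].
\end{equation}
This is a facet of $\D_n$ if and only if $\lambda$ is a vertex. In particular, $C_n$ is a facet for all $n\geq2$.
\end{thm}

\begin{proof}
The form $L=\sum_J\lambda_JS(X_J)-S(X)$ is balanced. It is non-negative by the usual proof of Shearer's inequality \cite{MT10}: SSA gives $S(X_J)\geq\sum_{i\in J}S(X_i|X_1\ldots X_{i-1})$, and we sum with weights $\lambda_J$. Since $\sum_J\lambda_J|J|=n$ and $|J|<n$, we have $\gamma>0$. So \eqref{frac} is an instance of \eqref{lift}. Here $\cU=\{[n]\}$, and (a) holds.

A form $\alpha$ as in (b) vanishes on product states, so its coefficients satisfy $\sum_{J\in\cP}\alpha_J1_J=-\alpha_{[n]}1_{[n]}$, where $1_J$ is the indicator vector of $J$. At a vertex, linear independence gives $\alpha_J=-\alpha_{[n]}\lambda_J$, which is (b). The partition into singletons is a vertex and gives $C_n$.

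If $\lambda$ is not a vertex, it is the midpoint of two different fractional partitions. Then \eqref{frac} is the average of two valid inequalities. They are not proportional on $\D_n$, as one sees by taking $A,B,C$ trivial.
\end{proof}

The first vertex that is not an ordinary partition occurs for $n=3$, and gives the facet
\[
2S(X_1X_2X_3)+I(AB:C)\leq\sum_{i<j}\big[S(X_iX_j)+I(A:B|X_iX_j)\big].
\]

The second family is modelled on the tree inequalities for ranks in \cite[Thm.~3]{DFZ09}. We reuse one pair of parties across each level, so that the tree can be exponentially larger than the number of parties.

Let $n\geq2m$. By a \emph{tree} we mean a prefix-closed set $\tau$ of binary words of length at most $m$, in which each word has two children or none, and the empty word has two. For a word $w$ of length $t$, put $J(w)=\{2s-w_s:1\leq s\leq t\}$. This set picks one element from each of the pairs $\{1,2\},\ldots,\{2t-1,2t\}$. For an internal node $w$ of length $t-1$, put
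\[
e_w=I(X_{2t-1}:X_{2t}|X_{J(w)}).
\]

\begin{thm}\label{trees}
For every tree $\tau$, the inequality
\begin{equation}\label{tree}
I(AB:C)\leq\sum_{w\ \mathrm{internal}}e_w+\sum_{w\ \mathrm{leaf}}I(A:B|X_{J(w)})
\end{equation}
holds for doubly Markov states and is a facet of $\D_n$.
\end{thm}

\begin{proof}
The form $L=\sum_we_w$ is balanced, and non-negative by SSA. The two positive terms of $e_w$ are the entropies $S(X_{J(w')})$ of the children $w'$ of $w$, so the sum telescopes:
\[
L=\sum_{w\ \mathrm{leaf}}S(X_{J(w)})-\sum_{w\ \mathrm{internal}}S(X_{J(w)}X_{2|w|+1}X_{2|w|+2}).
\]
There is one more leaf than there are internal nodes. Hence $\gamma=1$, and \eqref{tree} is $F_L\geq0$. Every member of $\cU$ contains a whole pair $\{2t-1,2t\}$, and no $J(w)$ does. This proves (a).

For (b), consider all the forms $e_{t,K}=I(X_{2t-1}:X_{2t}|X_K)$ with $1\leq t\leq m$ and $K\subseteq[2t-2]$. Apply Lemma \ref{gadget} to $X_1,\ldots,X_{2t-2}$, with $X_{2t-1}$ and $X_{2t}$ in the roles of $A$ and $B$. This gives a distribution $d_{t,K}$ on which $e_{t,K}$ is positive and all the other $e_{t',K'}$ vanish. In particular these forms are linearly independent.

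All the $e_{t,K}$ vanish on $\pi_{X_J}$ unless $\{2t-1,2t\}\subseteq J\subseteq[2t]$ for some $t\leq m$. There are exactly as many such $J$ as there are forms $e_{t,K}$. The remaining $\pi_{X_J}$ lie in $\Phi_L$. By counting dimensions, a form $\alpha$ that vanishes on $\Phi_L$ is a combination of the $e_{t,K}$. Next, $d_{t,K}$ lies in $\Phi_L$ unless $e_{t,K}$ is one of the $e_w$. So $\alpha=\sum_wc_we_w$.

If $w$ is an internal node with parent $v$, the coefficient of $S(X_{J(w)})$ in $\alpha$ is $c_v-c_w$. Since $J(w)\notin\cP\cup\cU$, the support condition in (b) forces $c_v=c_w$. Hence $\alpha$ is a multiple of $L$.
\end{proof}

As in \cite{CLW12}, an \emph{instance} of an inequality is obtained by substituting disjoint subsets of $N$ for its parties.

\begin{cor}\label{count}
\leavevmode
\begin{enumerate}
\item[(i)] No facet $F_L$ of Theorem \ref{main} follows from the basic inequalities and the constraints.
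\item[(ii)] For $n\geq4$, the cone $\D_n$ has at least $2^{2^{\lfloor n/2\rfloor-1}}$ such facets.
\item[(iii)] For $n\geq2$, $C_n$ does not follow from the constraints and valid instances of inequalities in fewer than $n+3$ parties.
\end{enumerate}
\end{cor}

\begin{proof}
A facet that is a positive combination of valid forms, modulo the constraints, is proportional to one of them on $\D_n$. That form must involve $S(C)$, as well as $S(AX_J)$, $S(BX_J)$ and $S(ABX_J)$ for every $J\in\cP$, since the constraints involve none of these.

If $\cP$ had a single member, balance would make it contain every member of $\cQ$, contrary to (a). So there are at least seven entropies in this list, whereas a basic inequality has at most four terms. This proves (i).

For (ii), let $m=\lfloor n/2\rfloor$. Take all words of length at most $m-1$, and choose freely which of the $2^{m-1}$ longest ones have children. Different choices give different $\cP$, and hence different facets.

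For (iii), the sets occurring in an instance of a $k$-party inequality are unions of $k$ disjoint blocks. Such unions are closed under intersection. If they include $C$ and all the $AX_i$ and $BX_i$, they include every singleton of $N$, so $k\geq n+3$.
\end{proof}

\section{Variants of the Inequalities}\label{variants}

On pure states we can eliminate $X_n$ from $F_L$ by means of $S(M)=S(N\setminus M)$. Every doubly Markov state on $N\setminus\{X_n\}$ has a purification, so the resulting form $F_L'$ is valid on $\D_{n-1}$. For $C_n$ these are the inequalities of \cite[Thm.~1$'$]{CLW12}. The first of them, with $D=X_1$, is
\begin{equation}\label{four}
I(AB:C)\leq I(A:B|D)+I(A:B|CD)+S(D)+S(ABCD)-S(ABC).
\end{equation}
It is not balanced. For distributions it is a weak consequence of \eqref{constraints} and the Shannon inequality $I(A:B)\leq I(A:B|D)+S(D)$. For quantum states it is optimal.

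\begin{thm}\label{pure}
Let $L$ be as in Theorem \ref{main}, with $n\geq2$. If $F_L$ is a facet of $\D_n$, then $F_L'$ is a facet of $\D_{n-1}$. In particular, \eqref{four} is a facet of the four-party cone $\D_1$.
\end{thm}

We cannot simply purify the test points. Giving the purifying system to $C$ will in general destroy the constraints, and giving it to one of the $X_i$ changes the entropies in $F_L$. Instead we spread it over $C$ and all the $X_i$ by one-time pads, in the spirit of catalytic dephasing \cite{BWGE18}.

Call $M\subseteq N$ \emph{admissible} if $M=X$, or if $M$ omits $C$ and at least one $X_i$.

\begin{lem}\label{purify}
Let $A,B,X_1,\ldots,X_n$ be random variables with rational probabilities and Shannon entropies $H(\cdot)$. Suppose that each of $X$ and $(A,B)$ is uniform on its support. Then there are a pure state $\psi$ on $N$ and a constant $c$ such that $I(AB:C)_\psi=0$ and
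\[
S(M)_\psi=H(M)+c\,|M\cap X|\qquad\text{for all admissible }M .
\]
\end{lem}

\begin{proof}
Write $Y=(A,B)$, and let $q$ be a common denominator of the probabilities $P(y|x)$. Choose $f(x,v)$, for $v\in\mathbb Z_q$, so that it equals $y$ for exactly $qP(y|x)$ values of $v$. With fresh independent uniform $V_1,\ldots,V_n\in\mathbb Z_q$, we may realise $Y$ as $f(X,V_1+\cdots+V_n)$.

Now $Y$ is a function of $W=(X,V_1,\ldots,V_n)$. Both are uniform on their supports, so the fibres of this function have equal size. Number the elements of each fibre, and let $Z$ be the number of $W$ in its fibre. Then $Z$ is independent of $Y$, and $(Y,Z)$ determines $W$.

Identify the support of $W$ with $\mathbb Z_k$. Take fresh independent uniform $U_1,\ldots,U_n\in\mathbb Z_k$, and set
\[
\tilde X_i=(X_i,V_i,U_i),\qquad C=(Z,\,W+U_1,\ldots,W+U_n).
\]
These variables have three properties.
\begin{enumerate}
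\item[(i)] $C$ is independent of $Y$, since the tuple $(W+U_i)_i$ is independent of $W$.
\item[(ii)] Each of $(\tilde X_1,\ldots,\tilde X_n)$, $(Y,C)$ and $(C,\tilde X_i)$ determines $W$ and all the $U_j$, and hence all the variables.
\item[(iii)] The tuple $(V_i,U_i)_{i\in J}$ is uniform. It is independent of $(X,Y)$ if $J\neq[n]$, and of $X$ if $J=[n]$.
\end{enumerate}
Define
\[
\ket\psi=\sum\sqrt{P(a,b,z,\tilde x_1,\ldots,\tilde x_n)}\;\ket a_A\ket b_B\ket z_C\ket{\tilde x_1}_{X_1}\cdots\ket{\tilde x_n}_{X_n},
\]
where $P$ is the joint law of $A,B,C,\tilde X_1,\ldots,\tilde X_n$. If the variables outside $M$ determine those in $M$, the partial trace leaves no off-diagonal terms, and $\psi_M$ is the classical marginal. By (ii), this applies to every admissible $M$ and to $M=ABC$. So (i) gives $I(AB:C)_\psi=0$, and (iii) gives the entropies, with $c=\log(qk)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pure}]
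Identify $\D_{n-1}$ with the closed cone generated by the pure doubly Markov states on $N$. Let $G$ vanish on the face $F_L=0$ of this cone. On such states we may replace each set containing $C$ by its complement, and then substitute
\begin{align*}
S(AX)&=S(B)+S(X)-S(AB),\\
S(BX)&=S(A)+S(X)-S(AB),\\
S(ABX)&=I(AB:C)+S(X)-S(AB).
\end{align*}
The first two identities are the constraints, and the third follows from purity. We may thus assume that $G$ is a combination of $I(AB:C)$ and entropies of admissible sets.

The form $F_L$ is of this kind too. Indeed $\cQ\neq\emptyset$ by balance, so $[n]\in\cU$, and $[n]\notin\cP$ by (a). It now suffices to show that $G$ vanishes on the test points in the proof of Theorem \ref{main}. For each of them we find a point of the pure cone on which $F_L$ and $G$ take the same values as on the test point.

For (4), let $C$ purify $X$, and take limits. For (3), use the GHZ state of the parties that hold the bit. These include some $X_i$, because $K\neq[n]$, so the marginals on $ABX$ and on $ABC$ are unchanged.

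For (1) and (2), note first that a Bell pair between $C$ and $X_i$ lies on the face. Hence $G$, like $F_L$, is unaffected by adding $c\,|M\cap X|$ to the admissible entropies. These test points have $I(AB:C)=0$, and their marginals on $ABX$ satisfy the hypotheses of Lemma \ref{purify}. The lemma supplies the required states.

It follows that $G\equiv tF_L$. Finally, $F_L$ is positive on a Bell pair between $A$ and $B$, so the face is proper.
\end{proof}

Two further families are given in \cite[Thms.~5 and 5$'$]{CLW12}, and these \emph{can} be improved. Let $D$ be any subset of $X$. Since $R$ is classical, $I(R:C)\leq I(C:D)+I(R:C|D)\leq I(C:D)+S(R|D)$. By \eqref{register}, doubly Markov states therefore satisfy
\begin{equation}\label{ingleton}
E(D):=I(C:D)+I(A:B|D)-I(AB:C)\geq0.
\end{equation}
For distributions this is a known conditional Ingleton inequality \cite{Mat07,KR13}, and the argument is the same. Setting $I(A:B|D)=0$ gives the inequality of \cite{LW05}. The form in \cite[Thm.~5]{CLW12} equals
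\[
\sum_{i=1}^nE(X_i)+\Big[\sum_{i=1}^nS(X_i|C)-S(X|C)\Big]+I(A:B|C),
\]
and the one in Theorem 5$'$ is its purified version. So both families follow from the single four-party inequality \eqref{ingleton}, together with SSA and purification.

Lemma \ref{purify} also reveals a difference between the classical and quantum cases on four parties.

\begin{thm}\label{nonpoly}
Let $\mathcal K$ be the convex cone generated, without closure, by the entropy vectors of four-party doubly Markov quantum states. Then $\mathcal K$ is not polyhedral. The cone generated in the same way by doubly Markov distributions is polyhedral.
\end{thm}

\begin{proof}
Write $[xy|zw]=I(x:y|z)+I(x:y|w)+I(z:w)-I(x:y)$ for the Ingleton form.

The classical statement follows from known facts, which we recall. Under \eqref{constraints}, $[AB|CD]=E(D)\geq0$. Also
\[
I(A:C)=I(R:C)\leq I(R:D)+I(R:C|D)\leq I(B:D)+I(A:C|D),
\]
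so $[AC|BD]\geq0$, and symmetrically $[BC|AD]\geq0$. The other three Ingleton inequalities follow from \eqref{constraints} and the identity
\[
[xy|zw]=I(x:z|y)+I(x:y|w)+I(z:w|x)-I(x:z|w).
\]
The cone defined by the Shannon and Ingleton inequalities on four variables is generated by finitely many entropy vectors of distributions \cite{HRSV00}. Its face \eqref{constraints} is therefore exactly the classical cone in question.

For the quantum statement, describe $\mathcal K$ by pure states on $A,B,C,X_1,X_2$. Put
\[
\Box=[AB|X_1X_2],\qquad\Delta=I(A:X_1|B)+I(B:X_1|A)\geq0 ,
\]
so that
\begin{equation}\label{box}
\Box=I(X_1:X_2)+I(A:B|X_2)-I(AB:X_1)+\Delta .
\end{equation}
A state with $\Delta=0$ has $\Box\geq0$, by \eqref{ingleton} with $X_1,X_2$ in the roles of $C,D$. The same then holds for every point of $\mathcal K$ with $\Delta=0$. If $\mathcal K$ had finitely many generators, we would have $\Box+\kappa\Delta\geq0$ on $\mathcal K$ for some $\kappa$.

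To refute this we use a distribution of the kind found by Kaced and Romashchenko \cite{KR13}. Let $s$ be a large integer and $\epsilon=1/(4s+2)$. Let $X_1,X_2$ be independent uniform bits, and put $(A,B)=(X_2,1-X_2)$. If $X_1=X_2$, replace this pair by $(0,0)$ with probability $4\epsilon$. The first two terms of \eqref{box} vanish.

The values $00,10,01$ of $(A,B)$ have probabilities $2\epsilon,\frac12-\epsilon,\frac12-\epsilon$. The corresponding conditional probabilities of $X_1=1$ are $\frac12,\frac12-\epsilon,\frac12+\epsilon$, up to $O(\epsilon^2)$. Hence $I(AB:X_1)=\Theta(\epsilon^2)$. Given either of $A$ and $B$, the other differs from its most likely value with probability $O(\epsilon)$, and this shifts the law of $X_1$ by $O(\epsilon)$. Hence $\Delta=O(\epsilon^3)$, and $\Box+\kappa\Delta<0$ for large $s$.

Append a fresh uniform label from $[s]$ to whichever of $A,B$ equals $1$. This makes $(A,B)$ uniform on its support, and changes neither $\Box$ nor $\Delta$. Both forms are balanced and involve only admissible sets. Lemma \ref{purify} thus gives a pure state with $I(AB:C)=0$ and $\Box+\kappa\Delta<0$. This state is doubly Markov, which is a contradiction.
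\end{proof}

\section{Discussion}\label{discussion}

Of the four families in \cite{CLW12}, two consist of facets, apart from the trivial case $C_1$, and two reduce to one inequality on four parties. The $C_n$ account for only a small part of the boundary of $\D_n$, which has at least doubly exponentially many facets. By Corollary \ref{count}, inequalities in a bounded number of parties cannot describe all the cones $\D_n$.

Throughout, the constraints were imposed exactly, before taking the closure. We have not shown that the inequalities hold on the possibly larger face of $\cone_{n+3}$ defined by \eqref{constraints}. Any of our facets that does hold there is a facet of that face too, since the face contains $\D_n$ and has the same dimension.

For inequalities of the shape \eqref{shape}, Proposition \ref{complete} reduces a complete description to the study of unconstrained states with one classical party. Beyond that shape, the most concrete question concerns four parties. Theorem \ref{nonpoly} shows that either $\mathcal K$ is not closed or its closure $\D_1$ is not polyhedral. If the latter is true, the same two constraints give rise to infinitely many independent inequalities already on four parties.

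\end{document}
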